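# Poisoning Linear Regression over Cumulative Distribution Functions without Knowing the Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index predicts the position of a key from a regression model of the cumulative distribution function (CDF), and a few inserted keys can greatly increase the model's mean squared error (MSE). The existing theory of these attacks (Kornaropoulos et al., SIGMOD'22; Sato et al., 2026) gives the attacker every legitimate key. We determine how much that knowledge is worth. Consider $n$ integer keys spanning a range of length at least $2n$, and $\lambda=o(n)$ poisons. We prove the following.

(i) An explicit randomized attack that sees only the trained line, $n$, and the key range obtains, in expectation, a $1/2-o(1)$ fraction of the optimal MSE on every key set. The constant $1/2$ is the best possible.

(ii) Suppose each key also leaks independently with probability $p$, and $\lambda\to\infty$. The best guarantee remains $1/2$ if $\lambda^2p\ll n(1-p)$ and becomes $1$ if $\lambda^2p\gg n(1-p)$.

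(iii) The greedy attack, which sees every key, can obtain as little as an $O(n^{-1/2})$ fraction of the optimum.

(iv) The most robust key sets have post-attack MSE $(v+o(1))\lambda^2$ for an explicit $v\approx0.0752$. Evenly spaced keys do worse.

## 1 Introduction

A learned index [1] locates a key by predicting its rank and searching around the prediction. Many designs use least-squares lines for the prediction. Kornaropoulos, Ren, and Tamassia [2] showed that inserting keys can make such a line inaccurate, and gave a greedy attack. Sato, Aumüller, and Matsui [3] described the structure of optimal attacks and derived an upper bound on their effect. In their experiments, the greedy attack was close to optimal.

Both papers assume that the attacker can read the whole key set. A party that may contribute records to a database, however, is often not allowed to read it. This raises three questions:

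- What fraction of the optimal damage can be done without seeing the keys?
- How many keys must leak before an attacker can guarantee more?
- How small can the damage be for the most favorable key set?

We answer all three asymptotically, for budgets $\lambda=o(n)$.

- We reduce the poisoning problem to finding the farthest point on one fixed curve in $L^2[0,1]$, together with a test at the two endpoints.
- We give an attack that uses no interior key and obtains half of the optimal MSE in expectation. No such attack guarantees more, and no deterministic one guarantees any constant fraction.
- We locate the threshold at which leaked keys become useful. For example, if $\lambda\to\infty$ and $\lambda=o(\sqrt n)$, then seeing a random 99% of the keys does not improve the guarantee of $1/2$.
- For the full-knowledge setting, we determine the smallest post-attack MSE over all key sets. We also show that the greedy attack has no constant approximation ratio.

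**Summary of Guarantees.** Table 1 lists the results. Here $p$ is the probability that a key leaks, and
$$\Lambda:=\frac{\lambda^2p}{n(1-p)}.$$

*Table 1: Worst-case fraction of the optimal MSE as $\lambda/n\to0$.*

| Attack | Knowledge | Fraction | Theorem |
|---|---|---|---|
| Greedy [2] | all keys | $O(\lambda/n)$ if $\lambda\gg\sqrt n$ | 6 |
| Any deterministic | model | $o(1)$ | 3 |
| Algorithm 1 | model | $\ge 1/2-o(1)$ | 2 |
| Any | model | $\le 1/2+o(1)$ | 3 |
| Any | model and leak, $\Lambda\to0$, $\lambda\to\infty$ | $\le 1/2+o(1)$ | 3 |
| Algorithm 2 | model and leak, $\Lambda\to\infty$ | $1-o(1)$ | 4 |

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the reduction, which Section 5 applies to limited knowledge and Section 6 to full knowledge. Sections 7–9 discuss the results and their limits. The appendices contain the longer proofs.

## 2 Related Work

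### 2.1 Attacks on Learned Indexes

The closest work is [2, 3], whose objective we keep. Sato et al. [4] also study poisoning of the PGM-index, where the loss is the maximum error and consecutive poisons are effective. That work again assumes full knowledge.

Weaker attackers have been considered informally and experimentally. Both [2] and [4] suggest attacking a substitute dataset. Bachfischer et al. [5] suggest first inferring the model parameters. Yang et al. [6] and Jue [7] evaluate algorithmic complexity attacks on ALEX under limited knowledge. To our knowledge, no earlier work bounds the MSE obtainable with limited knowledge relative to the optimum.

### 2.2 Techniques

Goel, Indyk, and Varadarajan [8] used minimum enclosing balls to approximate farthest neighbors within a factor $\sqrt2$. The same geometric idea underlies our factor 2 for squared distances. Our contribution is the reduction to this geometry, the explicit ball, and the key sets that make the factor unavoidable. The inner products along our curve form the covariance kernel that MacNeill [9] found for partial sums of regression residuals. We also use Yao's averaging argument [10], the standard second-moment bound for likelihood ratios, and inverse-probability weighting [11].

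## 3 Problem Statement and Existing Attacks

### 3.1 Problem Statement

**Definition 1 (Linear Regression on CDFs [2, 3]).** For $\mathcal X=\{x_1\le\dots\le x_N\}$ with $x_1<x_N$, let
$$E(\mathcal X):=\min_{w,b}\frac1N\sum_{i=1}^N(wx_i+b-i)^2.$$

**Definition 2 (Poisoning [2, 3]).** Let $\mathcal K=\{k_1<\dots<k_n\}$ be a set of integers. An integer in $[k_1,k_n]\setminus\mathcal K$ is *free*. The *loss* of a set $\mathcal P$ of free integers is $E(\mathcal K\cup\mathcal P)$. For a budget $\lambda\ge1$, $\mathrm{OPT}$ is the largest loss with $|\mathcal P|\le\lambda$.

Throughout, we assume $k_n-k_1\ge2n$. The real-data ranges reported in [3, §6.5] are at least $28n$. We write $\ell$ for the least-squares line of $\mathcal K$, and
$$e_i:=i-\ell(k_i),\qquad E_0:=E(\mathcal K),\qquad \tau(x):=\frac{x-k_1}{k_n-k_1},\qquad \varepsilon:=\frac\lambda n.$$

**Definition 3 (Threat Model).** The attacker receives:

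- the numbers $n,\lambda,p,k_1,k_n$;
- a line $\hat\ell$ with $|\hat\ell-\ell|\le3$ on $[k_1,k_n]$;
- a *leak* $L\subseteq\mathcal K$ containing each key independently with probability $p$.

It outputs at most $\lambda$ *targets* in $[0,1]$, possibly at random. In turn, each target $t$ inserts the unused free integer nearest to $k_1+t(k_n-k_1)$, with ties broken to the left. The attacker's *guarantee* is the infimum, over $\mathcal K$ and $\hat\ell$, of its expected loss divided by $\mathrm{OPT}$.

Every poison set can be specified by targets. We write $\mathrm{Block}(t)$ for the attack with $\lambda$ targets equal to $t$.

**Asymptotics.** All limits are along an arbitrary sequence of instances with $\varepsilon\to0$. The budget may stay bounded unless stated otherwise. Because the sequence is arbitrary, the errors in our theorems are uniform over key sets. It suffices to prove each bound along some subsequence of every sequence.

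### 3.2 Existing Attacks

The greedy attack [2] runs for at most $\lambda$ rounds. Each round inserts the best free neighbor of a current key, and the attack stops if that would lower the loss. The Seg+E attack [3] optimizes over one interior block and two endpoint blocks. Both read all of $\mathcal K$.

## 4 Poisoning as a Farthest-Point Problem

We first show that the attacker needs to choose only one number.

**Theorem 1.** *For every key set, some $\mathrm{Block}(t)$ has loss $(1-o(1))\mathrm{OPT}$.*

The proof also determines the loss. Norms and inner products are those of $L^2[0,1]$. Let $\Pi$ be the projection onto the orthogonal complement of the affine functions. A poison at relative position $t$ raises all later ranks by one. The part of this step that a line cannot absorb is $h_t:=\Pi\mathbf 1_{(t,1]}$, that is,
$$h_t(u)=\mathbf 1[u>t]-(1-t)-3t(1-t)(2u-1).$$
We have $h_0=h_1=0$ in $L^2$, $|h_t|\le2$, and
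$$\|h_t\|^2=\tfrac1{12}-3\left(t(1-t)-\tfrac16\right)^2,\qquad \|h_s-h_t\|\le\sqrt{|s-t|}.\tag{1}$$

We describe a key set by its *profile* $f$ and its endpoint errors:
$$f(u):=\frac{e_{\lceil nu\rceil}}\lambda,\qquad \omega_0:=\max(e_1,0),\qquad\omega_1:=\max(-e_n,0),\qquad\alpha_j:=\frac{\omega_j^2}{n\lambda}.$$
Let $\omega:=\max(\omega_0,\omega_1)$ and $\alpha:=\max(\alpha_0,\alpha_1)$. Note that $\|f\|^2=E_0/\lambda^2$.

A sequence of instances is *fine* if $\|f\|^2+\alpha$ is bounded, and *coarse* if this quantity tends to infinity. Every sequence has a subsequence of one of these types.

**Lemma 1.** *On a fine sequence, the following hold uniformly over attacks.*

*(a) For targets $t_i$, put $y=\frac1\lambda\sum_ih_{t_i}$. Then*
$$\|f+y\|^2-o(1)\le\mathrm{loss}/\lambda^2\le\|f+y\|^2+\alpha+o(1).$$

*(b) For $j\in\{0,1\}$, $\mathrm{Block}(j)$ has $\mathrm{loss}/\lambda^2\ge\|f\|^2+\alpha_j-o(1)$.*

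*(c) $\mathrm{OPT}/\lambda^2=\max\{\max_t\|f+h_t\|^2,\ \|f\|^2+\alpha\}+o(1)$.*

**Lemma 2.** *On a coarse sequence, $\mathrm{OPT}/\lambda^2\to\infty$. If $\omega_j\ge\omega-6$, then $\mathrm{Block}(j)$ has loss $(1-o(1))\mathrm{OPT}$. If $\alpha$ is bounded, then every attack does.*

*Proof sketch of Lemmas 1 and 2.* A poison shifts other ranks and contributes its own error. The shift matters only in the interior, while its own error matters only near an endpoint. By convexity, splitting the budget does not help to leading order. On a coarse sequence, the shifts are negligible altogether. Appendix A gives the full proofs.

*Proof of Theorem 1.* On a coarse sequence, apply Lemma 2. On a fine sequence, Lemma 1(a, b) shows that blocks attain both terms in (c) up to $o(1)$. Since $\int_0^1h_t\,dt=\Pi u=0$,
$$\max_t\|f+h_t\|^2\ge\int_0^1\|f+h_t\|^2dt=\|f\|^2+\tfrac1{15}.\tag{2}$$
The additive error is therefore also a vanishing relative error. ∎

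## 5 Poisoning with Limited Knowledge

### 5.1 An Attack That Uses Only the Model

Let $a\approx0.7148$ be the root in $(0,1)$ of
$$3a^6-5a^3-5a+5=0.$$
The polynomial decreases on $[0,1]$ and changes sign on $(0,3/4)$, so the root is unique and $a<3/4$. Put
$$\beta:=2/a-3a^2>0,\qquad g(z):=(3z^3+\beta z)/2.$$
Then $g$ is odd and increasing, and $g(a)=1$. Draw $U$ uniformly from $[-1,1]$ and define
$$T:=\frac{1+g^{-1}(U)}2.$$

Let $\hat\omega_0,\hat\omega_1,\hat\alpha$ be computed as above with $\hat\ell$ in place of $\ell$. Let $j^*$ be an endpoint with the larger $\hat\omega_j$. Then $\omega_{j^*}\ge\omega-6$ and $|\sqrt{\hat\alpha}-\sqrt\alpha|=o(1)$.

**Algorithm 1 (Model-Only Attack).**

1. If $\hat\alpha\ge1/12$, return $\mathrm{Block}(j^*)$.
2. Otherwise, sample $T$ and return $\mathrm{Block}(T)$.

**Theorem 2.** *On every key set, the expected loss of Algorithm 1 is at least $(1/2-o(1))\mathrm{OPT}$. It is also at least $(v-o(1))\lambda^2$, where $v$ is the constant in Lemma 3.*

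The distribution of $T$ comes from the smallest ball containing the curve $t\mapsto h_t$.

**Lemma 3.** *Let $c:=\mathbb Eh_T$ and $v:=\max_t\|h_t-c\|^2$. Then $\|h_T-c\|^2=v$ for every value of $T$. Moreover, $v\ge1/15$ and $v+\|c\|^2<1/12$.*

*Proof of Lemma 3.* The variable $Z=2T-1$ has density $(9z^2+\beta)/4$ on $[-a,a]$. Hence
$$q:=\mathbb EZ^2=\tfrac25a^5+\tfrac13a^2,$$
and the equation defining $a$ is equivalent to $\beta=2-3q$.

Let $H$ be the distribution function of $T$, so that $c=\Pi H$. Write $z=2t-1$. The components of $\mathbf 1_{(t,1]}-H$ along the orthonormal functions $1$ and $\sqrt3(2u-1)$ are $-z/2$ and $\sqrt3(q-z^2)/4$. Thus
$$\|h_t-c\|^2=\int_0^tH^2+\int_t^1(1-H)^2-\frac{z^2}4-\frac3{16}(z^2-q)^2.$$
Its derivative in $t$ is $2H(t)-1-g(z)$. This is positive for $z<-a$, zero for $|z|\le a$, and negative for $z>a$, which proves the first claim.

The calculation (2) with $f=-c$ gives $v\ge1/15$. Finally, $v+\|c\|^2=\mathbb E\|h_T\|^2<1/12$ by (1). ∎

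Evaluating at $t=1/2$ gives
$$v=\frac14\int_0^a(1-g(z))^2dz-\frac3{16}q^2\approx0.0752.$$

*Proof of Theorem 2.* On a coarse sequence, pass to a subsequence on which $\alpha$ is bounded or tends to infinity. In the first case every attack is asymptotically optimal. In the second, the algorithm eventually returns $\mathrm{Block}(j^*)$. Lemma 2 gives both claims.

Now take a fine sequence, so that $\hat\alpha$ and $\alpha_{j^*}$ both equal $\alpha+o(1)$. We divide losses by $\lambda^2$ and omit $o(1)$ terms.

Suppose $\hat\alpha\ge1/12$. The loss is at least $W:=\|f\|^2+\alpha$, and $W\ge\|f\|^2+1/12$. Since $\|f+h_t\|^2\le2\|f\|^2+2/12\le2W$, Lemma 1(c) bounds the optimum by $2W$.

Suppose $\hat\alpha<1/12$. The expected loss is at least
$$W:=\mathbb E\|f+h_T\|^2=\|f+c\|^2+v.$$
The two terms in Lemma 1(c) satisfy
$$\|f+h_t\|^2\le2\|f+c\|^2+2\|h_t-c\|^2\le2W,$$
$$\|f\|^2+\alpha\le2\|f+c\|^2+2\|c\|^2+\tfrac1{12}\le2\|f+c\|^2+\tfrac14-2v\le2W.$$
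The last step uses $v\ge1/16$. In both cases $W\ge v$, which completes the proof. ∎

### 5.2 Optimality of the Constant 1/2

**Theorem 3.** *Every attacker has guarantee at most $1/2+o(1)$ in each of the following settings:*

*(a) $p=0$, even if the attacker receives the exact line $\hat\ell=\ell$;*

*(b) $\lambda\to\infty$ and $\Lambda\to0$.*

*In setting (a), every deterministic attacker has guarantee $o(1)$.*

We need key sets with prescribed profiles that look alike to the attacker. Call a nonzero function $\phi$ *regular* if it is Lipschitz, $\phi(0)=\phi(1)=0$, and $\Pi\phi=\phi$.

**Lemma 4.** *Regular functions are dense in the range of $\Pi$. For fixed regular $\phi_1,\dots,\phi_r$, the following hold.*

*(a) There are key sets $\mathcal K_1,\dots,\mathcal K_r$ with the same $n,k_1,k_n,\ell$, each with $\alpha=0$, whose profiles satisfy $\|f_j-\phi_j\|=o(1)$.*

*(b) If $\lambda\to\infty$ and $\Lambda\to0$, there are random key sets $\mathcal K_1,\dots,\mathcal K_r$ with the same $n,k_1,k_n$ and one common valid line $\hat\ell$. Uniformly over outcomes, $\alpha=o(1)$ and $\|f_j-\phi_j\|=o(1)$. The distributions of their leaks are within total variation distance $o(1)$ of a common distribution.*

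*Proof sketch of Lemma 4.* For (a), we construct rational residuals that solve the normal equations exactly. For (b), we delete $O(\lambda)$ random points from an arithmetic progression at a rate that produces the profile. A deleted point looks the same as a key that did not leak. Appendix B gives the full proof.

*Proof of Theorem 3.* Fix a small $\delta>0$, and consider the random function $f_T:=h_T-2c$. By Lemma 3,
$$\|f_T+h_T\|^2=4v,\qquad\mathbb E\|f_T+h_t\|^2=v+\|h_t-c\|^2\le2v\quad\text{for every fixed }t.\tag{3}$$
By compactness, there are regular $\phi_1,\dots,\phi_r$ and an index $J=J(T)$ with $\|\phi_J-f_T\|\le\delta$. Give the attacker the instance $\mathcal K_J$ from Lemma 4. By Lemma 1(c), every outcome has
$$\mathrm{OPT}/\lambda^2\ge(2\sqrt v-\delta)^2-o(1).$$

By Lemma 1(a), the attacker's loss divided by $\lambda^2$ is $\|\phi_J+y\|^2+o(1)$. Here $y$ lies in the convex hull of the $h_t$, since $h_0=0$ accounts for unused budget. In setting (a), $y$ is independent of $J$. In setting (b), it becomes independent when we draw the leak from the common distribution. This changes the expectation by $o(1)$, because $\|\phi_J+y\|^2$ is bounded. Convexity and (3) now give
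$$\mathbb E[\mathrm{loss}]/\lambda^2\le(\sqrt{2v}+\delta)^2+o(1).$$
Some fixed outcome of $\mathcal K_J$ satisfies this bound as well. Letting $\delta\to0$ gives the ratio $2v/(4v)=1/2$.

For deterministic attackers, note that the closed convex hull of the curve is compact. Choose regular $\phi_1,\dots,\phi_r$ so that every $y$ in this hull has $\|\phi_j+y\|\le\delta$ for some $j$. The attacker outputs the same targets on all key sets of Lemma 4(a). On one of them its loss is at most $(\delta^2+o(1))\lambda^2$, whereas $\mathrm{OPT}\ge(v-o(1))\lambda^2$ by Theorem 2. ∎

### 5.3 An Attack That Uses Leaked Keys

Above the threshold, the attacker can estimate the gain
$$G(t):=\|f+h_t\|^2-\|f\|^2=\|h_t\|^2+2\langle f,h_t\rangle.$$
Fix a positive integer $M$, and let $[x]_M$ denote $x$ truncated to $[-M,M]$.

**Algorithm 2 (Attack with a Leak).**

1. Estimate the rank of each $k\in L$ by $\hat r(k):=1+|\{k'\in L:k'<k\}|/p$.
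2. For $t\in\{0,1/M,\dots,1\}$, compute
$$\hat G(t):=\|h_t\|^2+\frac2{pn}\sum_{k\in L}\left[\frac{\hat r(k)-\hat\ell(k)}\lambda\right]_Mh_t(\tau(k)).$$
3. If $\hat\alpha\ge\max_t\hat G(t)$, return $\mathrm{Block}(j^*)$. Otherwise, return the block at a maximizer of $\hat G$.

**Theorem 4.** *If $\Lambda\to\infty$, Algorithm 2 has guarantee at least $1-O(M^{-1/2})-o(1)$, with an absolute implied constant. Hence the best guarantee tends to $1$.*

*Proof sketch of Theorem 4.* A rank estimate has standard deviation at most $\lambda/\sqrt\Lambda$, so it resolves the profile. Truncation prevents outliers from dominating the scores. Appendix C gives the full proof.

For $p\le1/2$ and $\lambda\to\infty$, Theorems 3 and 4 place the threshold at order $(n/\lambda)^2$ leaked keys.

## 6 Consequences for Attacks with Full Knowledge

### 6.1 The Most Robust Key Sets

Evenly spaced keys have zero error before an attack. They do not minimize the error after it.

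**Theorem 5.** *We have $\min_{\mathcal K}\mathrm{OPT}=(v+o(1))\lambda^2$. Evenly spaced keys have $\mathrm{OPT}=(1/12+o(1))\lambda^2$, and $v<1/12$.*

*Proof of Theorem 5.* Theorem 2 gives the lower bound. For the upper bound, apply Lemma 4(a) to a regular $\phi$ with $\|\phi+c\|\le\delta$. Lemmas 1(c) and 3 give $\mathrm{OPT}/\lambda^2\le(\sqrt v+\delta)^2+o(1)$, and $\delta>0$ is arbitrary. Evenly spaced keys have $f=0$ and $\alpha=0$, so their value follows from (1) and Lemma 1(c). ∎

### 6.2 The Worst Case of the Greedy Attack

Sato et al. [3] show that the greedy attack can miss the optimum. It can do so by a polynomial factor.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Whenever $C\sqrt n\le\lambda\le n/C$, there is a key set on which the greedy attack has loss at most $27\lambda^3/n$, while Algorithm 1 has expected loss at least $\lambda^2/16$.*

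*Proof sketch of Theorem 6.* Attach a run of consecutive keys to the left end of an arithmetic progression. The best single poison always extends the run, and so shifts almost all ranks equally. Appendix D gives the full proof.

At $\lambda=\lceil C\sqrt n\rceil$, the greedy attack thus obtains an $O(n^{-1/2})$ fraction of the optimum.

## 7 Discussion

**On Secrecy as a Defense.** If the model is visible, hiding the keys reduces the expected post-attack MSE by a factor of at most $2+o(1)$. Algorithm 1 uses the model only to compare its two endpoint errors with each other and with $\sqrt{n\lambda/12}$.

**On Random Poisons.** In [3], uniformly sampled poisons had little effect on lookup time. Algorithm 1 instead samples one location for all poisons. Their rank shifts then add up, which produces the term $v\lambda^2$.

**On Larger Budgets.** For large $n$, a constant guarantee persists for all $\lambda\le n$. Run Algorithm 1 with budget $\min(\lambda,\lfloor\varepsilon_0n\rfloor)$ for a small absolute constant $\varepsilon_0$. If this reduces the budget, the expected loss is still $\Omega(n^2)$, while $\mathrm{OPT}\le(2n)^2/12$.

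## 8 Limitations and Future Work

The sharp constants are limits as $\lambda/n\to0$. We do not determine them at a fixed poisoning percentage, and we report no experiments. Our results concern the MSE of one linear model and do not bound end-to-end lookup time.

The attacker is nonadaptive. A colliding poison moves to the nearest free integer, but the attacker learns nothing from the collision.

Theorem 3(b) requires $\lambda\to\infty$ and uses the three-position tolerance in $\hat\ell$. We have not proved it for an exact line or for bounded budgets. The best guarantee when $\Lambda$ tends to a positive constant also remains open.

## 9 Conclusion

For small poisoning percentages, knowing the keys is worth a factor of 2 in the worst case. One randomly placed block, combined with an endpoint test, attains this factor. For growing budgets, a random leak closes the gap when $\lambda^2p\gg n(1-p)$ and leaves it unchanged when $\lambda^2p\ll n(1-p)$.

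## Appendix A: Proofs of the Lemmas on the Loss

For $x\in[k_1,k_n]$, let $F(x):=|\{i:k_i\le x\}|$ and $\rho(x):=F(x)-\ell(x)$. Because the keys are distinct integers, the slope of $\ell$ satisfies
$$w=\frac{\sum_{i<j}(k_j-k_i)(j-i)}{\sum_{i<j}(k_j-k_i)^2}\in(0,1].$$

**Lemma 5.** *Let $m:=\lceil\varepsilon^{2/3}n\rceil$ and $Q:=m+\sqrt{nE_0/m}$.*

*(a) $\varepsilon Q^2\le8\varepsilon^{1/3}(\lambda^2+E_0)$.*

*(b) $|\rho(x)|\le\omega+Q$ for all $x$, and $|\rho(x)|\le Q$ if $m\le F(x)\le n-m$.*

*(c) For $j\in\{0,1\}$, every poison $x$ of $\mathrm{Block}(j)$ has $|\rho(x)|\ge\omega_j-\lambda$.*

*Proof of Lemma 5.* (a) Use $Q^2\le2m^2+2nE_0/m$ and $\varepsilon^{2/3}n\le m\le2\varepsilon^{2/3}n$.

(b) Let $i=F(x)$. Since $\ell$ increases, $\rho(x)\le e_j+(i-j)$ for $j\le i$. Likewise, $\rho(x)\ge e_j-(j-i)$ for $j>i$ and for $j=n$. Any $m$ indices include one with $|e_j|\le\sqrt{nE_0/m}$.

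If $i\ge m$, choose such an index in $(i-m,i]$ to get $\rho(x)\le Q$. Otherwise, $j=1$ gives $\rho(x)\le\omega_0+m$. If $i\le n-m$, choose such an index in $(i,i+m]$ to get $\rho(x)\ge-Q$. Otherwise, $j=n$ gives $\rho(x)\ge-\omega_1-m$.

(c) Each of the $\lambda$ smallest free integers satisfies $x-k_1\le F(x)-1+\lambda$. As $w\le1$, this gives $\rho(x)\ge e_1-\lambda$. Each of the $\lambda$ largest satisfies $k_n-x\le n-F(x)+\lambda$, which gives $\rho(x)\le e_n+\lambda$. ∎

*Proof of Lemma 1.*

**1. Positions.** On a fine sequence, Lemma 5 gives $\sup|\rho|=O(\sqrt{n\lambda})=o(n)$. In particular, $\ell(k_1)=o(n)$ and $\ell(k_n)=n+o(n)$. Hence, uniformly,
$$F(x)/n=\tau(x)+o(1),\qquad\theta(u):=\tau(k_{\lceil nu\rceil})=u+o(1).\tag{4}$$
Since $k_n-k_1\ge2n$, every subinterval of fixed relative length $\delta>0$ contains at least $\delta n-o(n)>\lambda$ free integers. The poison $x_i$ produced by target $t_i$ therefore satisfies $F(x_i)/n=t_i+o(1)$.

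An affine function $\chi$ on $[0,1]$ satisfies
$$\|\chi\|_\infty\le2\|\chi\|,\qquad\|\chi\circ\theta-\chi\|=o(1)\|\chi\|.\tag{5}$$
The first bound follows by expanding in $1$ and $\sqrt3(2u-1)$. The second follows from the first and (4).

**2. The loss.** Write an arbitrary line as $\ell+\lambda\,\chi\circ\tau$ with $\chi$ affine. Let $s:=\frac1\lambda\sum_i\mathbf 1_{(F(x_i)/n,1]}$. The line's total squared error on the poisoned set, divided by $n\lambda^2$, is exactly
$$\|f+s-\chi\circ\theta\|^2+\frac1n\sum_i\left(\frac{\rho(x_i)}\lambda+r_i-\chi(\tau(x_i))\right)^2,\tag{6}$$
where $\lambda r_i\in[1,\lambda]$ counts the poisons that are at most $x_i$.

We have $|\rho|/\lambda=O(\varepsilon^{-1/2})$, so (6) is $O(1)$ at $\chi=0$. By (5), its minimizer is bounded. So is the minimizer of $\|f+s-\chi\|$. For bounded $\chi$, expression (6) equals
$$\|f+s-\chi\|^2+\frac1\lambda\sum_i\gamma_i+o(1),\qquad\gamma_i:=\frac{\rho(x_i)^2}{n\lambda}.$$
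The normal equations say that $f$ is orthogonal to $1$ and $\theta$, so $\|\Pi f-f\|=o(1)$. Step 1 and (1) give $\|\Pi s-y\|=o(1)$. The poisoned set has $(1+o(1))n$ elements. Minimizing over $\chi$ therefore yields
$$\mathrm{loss}/\lambda^2=\|f+y\|^2+\frac1\lambda\sum_i\gamma_i+o(1).\tag{7}$$

**3. The three claims.** Lemma 5(a) gives $Q^2/(n\lambda)=o(1)$. Thus $0\le\gamma_i\le\alpha+o(1)$, which proves (a). For $\mathrm{Block}(j)$ we have $y=0$, and Lemma 5(c) gives $\gamma_i\ge\alpha_j-o(1)$. This proves (b). The lower bound in (c) follows from (a) and (b).

For the upper bound, represent unused budget by terms with $t_i=0$ and $\gamma_i=0$. By convexity, (7) is at most
$$\frac1\lambda\sum_{i=1}^\lambda\left(\|f+h_{t_i}\|^2+\gamma_i\right)+o(1).$$
If $m\le F(x_i)\le n-m$, then $\gamma_i=o(1)$. Otherwise $t_i$ is within $o(1)$ of an endpoint, so $\|h_{t_i}\|=o(1)$. Each summand is therefore at most the maximum in (c), plus $o(1)$. ∎

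*Proof of Lemma 2.* Let $V:=(n^2-1)/12$, $B:=V-E_0>0$, and $A:=\varepsilon\omega^2=\lambda^2\alpha$. For $z\ge0$, define
$$\Phi(z):=\min_\sigma\left\{E_0+(1-\sigma)^2B+\sigma^2z\right\}=E_0+\frac{zB}{z+B}.$$
The minimum is attained in $[0,1]$. Hence $\sqrt{\Phi(z)}$ is nondecreasing and 1-Lipschitz as a function of $\sqrt z$. Also $\Phi(A)\ge\frac12\min(E_0+A,V)$, so $\Phi(A)/\lambda^2\to\infty$.

**1. Removing the rank shifts.** Label every $x\in\mathcal K\cup\mathcal P$ by $F(x)$. Let $\tilde E$ be the least total squared error of a line for these labels, divided by $n$. Each label is within $\lambda$ of the true rank. Distance to a subspace is 1-Lipschitz, so
$$\sqrt{E(\mathcal K\cup\mathcal P)}=(1+o(1))\sqrt{\tilde E}+O(\lambda).\tag{8}$$

**2. Computing $\tilde E$.** Put $\bar r=(n+1)/2$, and write an arbitrary line as $\bar r+\eta+\sigma(\ell-\bar r)$. By the normal equations, the legitimate keys contribute
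$$S_1=E_0+\eta^2+(1-\sigma)^2B.$$
The error at a poison $x$ is $\sigma\rho(x)+(1-\sigma)(F(x)-\bar r)-\eta$. Let $S_2$ be the poisons' contribution, and let $A_{\mathcal P}:=\frac1n\sum_{x\in\mathcal P}\rho(x)^2$.

If $|1-\sigma|>1$, then $S_1\ge E_0+B\ge\Phi(A_{\mathcal P})$. If $|1-\sigma|\le1$, then $n^2\le16V$ gives $|1-\sigma|n\le4\sqrt{S_1}$. Together with $|\eta|\le\sqrt{S_1}$, this yields
$$\left|\sqrt{S_2}-\sigma\sqrt{A_{\mathcal P}}\right|\le5\sqrt{\varepsilon S_1},$$
and hence $S_1+S_2=(1+O(\sqrt\varepsilon))(S_1+\sigma^2A_{\mathcal P})$. Minimizing over lines gives
$$\tilde E=(1+o(1))\,\Phi(A_{\mathcal P}).\tag{9}$$

**3. Comparing attacks.** By Lemma 5(a, b), every attack has
$$\sqrt{A_{\mathcal P}}\le\sqrt A+\sqrt\varepsilon\,Q=\sqrt A+o\big(\sqrt{\Phi(A)}\big).$$
If $\omega_j\ge\omega-6$, Lemma 5(c) shows that $\mathrm{Block}(j)$ has $\sqrt{A_{\mathcal P}}\ge\sqrt A-o(\lambda)$. By (8) and (9), both its loss and $\mathrm{OPT}$ equal $(1+o(1))\Phi(A)$. If $\alpha$ is bounded, every attack has $\Phi(A_{\mathcal P})\ge E_0\ge\Phi(A)-A=(1-o(1))\Phi(A)$. ∎

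## Appendix B: Proof of the Lemma on Indistinguishable Key Sets

*Proof of Lemma 4.* Let $b_1(u):=u(1-u)$ and $b_2(u):=u(1-u)(2u-1)$. Then $\langle b_1,1\rangle=1/6$, $\langle b_2,1\rangle=0$, and $\langle b_2,u\rangle=1/60$. Any function in the range of $\Pi$ can be approximated by a Lipschitz function vanishing at both ends. Subtracting small multiples of $b_1$ and $b_2$ restores orthogonality to $1$ and $u$. This proves density.

**1. Exact residuals.** Fix $\phi=\phi_j$ and put $u_i=(i-1)/(n-1)$. Choose rationals $y_i$ within $1/n$ of $\phi(u_i)$, with $y_1=y_n=0$. Subtract an $o(1)$ rational multiple of $b_1(u_i)$ so that $\sum y_i=0$. Then $\sum iy_i=o(n^2)$ and $\sum y_i^2=(\|\phi\|^2+o(1))n$.

We have $\sum b_2(u_i)=0$ and $\sum ib_2(u_i)=(1/60+o(1))n^2$. Since $\lambda=o(n)$, there is a rational $\zeta=o(1)$ for which $y_i':=y_i+\zeta b_2(u_i)$ satisfies $\sum iy_i'=\lambda\sum y_i^2$. Set
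$$\bar e_i:=\lambda\,\frac{\sum_ly_l^2}{\sum_l(y_l')^2}\,y_i',\qquad z_i:=i-\bar e_i.$$
Then $\sum i\bar e_i=\sum\bar e_i^2$, and consequently
$$\sum_i\bar e_i=\sum_i\bar e_iz_i=0,\qquad z_1=1,\qquad z_n=n.\tag{10}$$
Uniformly in $i$, we have $\bar e_i=\lambda(\phi(u_i)+o(1))$ and $|\bar e_{i+1}-\bar e_i|\le C_0\lambda/n$. Here $C_0$ is a positive integer depending only on $\phi_1,\dots,\phi_r$. In particular, the $z_i$ are increasing once $\varepsilon$ is small.

**2. Part (a).** Let $D\ge3$ be a common denominator of the $z_i$ for all $r$ functions, and take $k_i=Dz_i$. By (10), each key set has endpoints $D$ and $Dn$, least-squares line $x/D$, and residuals $\bar e_i$. Its endpoint residuals are zero. This proves (a).

**3. The random key sets.** Let $d:=4C_0\lambda$ and
$$\Gamma_i:=-\bar e_i+d\,\frac{z_i-1}{n-1}.$$
Then $\Gamma_1=0$ and $\Gamma_n=d$. For small $\varepsilon$, the increments of $\Gamma$ lie in $[d/(2n),2d/n]$. The sets
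$$I_l:=\{i:l-1\le\Gamma_i<l\},\qquad l=1,\dots,d,$$
thus partition $\{1,\dots,n-1\}$ into intervals of size at least $n/(3d)$.

Choose $i_l\in I_l$ uniformly and independently. From $\mathcal U:=\{2,4,\dots,2(n+d)\}$, delete the points $2(i_l+l)$. Both endpoints survive, and the range has length at least $2n$. The remaining $n$ keys are
$$k_i=2(i+\nu_i),\qquad\nu_i:=|\{l:i_l<i\}|.$$
For $i\in I_l$ we have $\nu_i\in\{l-1,l\}$, and $\nu_n=d$. Hence $|\nu_i-\Gamma_i|\le1$ for all $i$.

**4. The common line.** Let $\hat\ell:=1+(n-1)\tau$. Since $i+\Gamma_i-1=(z_i-1)(n+d-1)/(n-1)$, we have
$$\hat\ell(k_i)=z_i+\xi_i\quad\text{with }|\xi_i|\le1.$$
In particular, $\tau(k_i)=i/n+o(1)$, so (5) applies.

The values of $\ell-\hat\ell$ on the keys form the projection of $(\bar e_i-\xi_i)_i$ onto the span of $(1)_i$ and $(\tau(k_i))_i$. The projection of $\xi$ has root mean square at most $1$. By (10), $\bar e$ has mean zero and
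$$\frac1n\sum_i\bar e_i\tau(k_i)=\frac{\sum_i\bar e_i\xi_i}{n(n-1)}=O(\varepsilon).$$
The variance of the $\tau(k_i)$ tends to $1/12$, so the projection of $\bar e$ has root mean square $o(1)$. By (5), $|\ell-\hat\ell|\le2+o(1)\le3$ on the range.

It follows that $\omega\le3$ and $e_i=\bar e_i+O(1)$. Since $\lambda\to\infty$, the profile converges to $\phi$, uniformly over outcomes.

**5. The leak.** Let $P_*$ be the distribution of a leak from all of $\mathcal U$, and let $P_j$ be that of a leak from the random set $\mathcal K_j$. The cells $\{2(i+l):i\in I_l\}$ are disjoint. Let $N_l$ count the points of cell $l$ that are absent from the leak. Deleting a given point has the same effect as conditioning $P_*$ on its absence. Therefore
$$\frac{dP_j}{dP_*}=\prod_{l=1}^d\frac{N_l}{(1-p)|I_l|}.$$
Under $P_*$, the $N_l$ are independent and $\mathrm{Binomial}(|I_l|,1-p)$. Hence
$$\mathbb E_*\left(\frac{dP_j}{dP_*}\right)^2=\prod_{l=1}^d\left(1+\frac p{(1-p)|I_l|}\right)\le\exp\left(\frac{3d^2p}{n(1-p)}\right)=e^{48C_0^2\Lambda}\to1.$$
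By the Cauchy–Schwarz inequality, the total variation distance between $P_j$ and $P_*$ tends to zero. ∎

## Appendix C: Proof of the Theorem on Leaked Keys

*Proof of Theorem 4.* First take a coarse sequence. If $\alpha$ is bounded, every attack is asymptotically optimal by Lemma 2. Suppose $\alpha\to\infty$. All scores satisfy $|\hat G(t)|\le1+4M|L|/(pn)$, and this bound has expectation $1+4M$. The algorithm therefore returns $\mathrm{Block}(j^*)$ with probability $1-o(1)$, and Lemma 2 applies.

Now take a fine sequence and fix a grid point $t$. The estimate $\hat r(k_i)$ is independent of the event $k_i\in L$. It has mean $i$ and variance at most $n(1-p)/p=\lambda^2/\Lambda$. Truncation is 1-Lipschitz and $|h_t|\le2$. Replacing all estimated ranks by true ranks thus changes $\hat G(t)$ by at most $4/\sqrt\Lambda$ in expected absolute value.

After this replacement, the score is a sum of independent terms. Its variance is at most
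$$16M^2\,\frac{1-p}{pn}=\frac{16M^2\varepsilon^2}\Lambda=o(1).$$
Its mean is $\|h_t\|^2+2\langle[\tilde f]_M,h_t\circ\theta\rangle$. Here $\tilde f=f+\chi\circ\theta$, where $\chi\circ\tau=(\ell-\hat\ell)/\lambda$, so $\chi$ is affine and $|\chi|\le3$.

We compare this mean with $G(t)$ using three facts:

- $\|h_t\circ\theta-h_t\|=o(1)$ by (4).
- $|\tilde f-[\tilde f]_M|\le\tilde f^2/M$ pointwise.
- $\langle\chi\circ\theta,h_t\rangle=o(1)$, by (5) and $\langle\chi,h_t\rangle=0$.

Consequently, with probability $1-o(1)$, all $M+1$ grid points satisfy
$$|\hat G(t)-G(t)|\le O\big((1+\|f\|^2)/M\big)+o(1).$$
By (1), restricting $t$ to the grid lowers $\max_tG(t)$ by at most $(2\|f\|+1)/\sqrt M$. Also $\hat\alpha$ and $\alpha_{j^*}$ equal $\alpha+o(1)$. Lemma 1 now shows that, with probability $1-o(1)$,
$$\mathrm{loss}/\lambda^2\ge\mathrm{OPT}/\lambda^2-O\big((1+\|f\|^2)/\sqrt M\big)-o(1).$$
By (2), $\mathrm{OPT}/\lambda^2\ge\|f\|^2+1/15-o(1)$, and the theorem follows. ∎

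## Appendix D: Proof of the Theorem on the Greedy Attack

*Proof of Theorem 6.* All implied constants below are absolute. Let $R:=n-\lambda-1$, $D:=4\lambda$, and
$$\mathcal X_b:=\{0,1,\dots,b\}\cup\{D,2D,\dots,RD\}.$$
Take $\mathcal K=\mathcal X_\lambda$. We claim that, for $\lambda\le b<2\lambda$, the unique best single poison for $\mathcal X_b$ is $b+1$.

For real $x\in[b+1,RD]$, let $\Psi(x):=E(\mathcal X_b\cup\{x\})$, counting $x$ twice if it equals a key. This function is continuous. Let $N:=R+b+2$ and $\mu:=b^2/(2N)$, so $\mu\ge C^2/4$.

Suppose $x$ is not a multiple of $D$, and measure residuals from the line $\ell^0(y):=b+1+y/D$. A point $i\le b$ has residual $i-b-i/D$. Every other point, including $x$, has residual in $[0,1]$. The mean residual is therefore $-\mu+O(1)$. Since $\tau\le1/R$ on the initial run, the mean of the residual times $\tau$ is $O(1)$.

The first two moments of $\tau$ over the $N$ points are $1/2+O(\varepsilon)$ and $1/3+O(\varepsilon)$. The matrix of the normal equations thus has inverse
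$$\begin{pmatrix}4&-6\\-6&12\end{pmatrix}+O(\varepsilon).$$
Hence the fitted line $\ell_x$ and its slope $w_x$ satisfy, on the whole range,
$$\ell_x=\ell^0-\mu\big(4-6\tau+O(1/C)\big),\qquad w_x=\frac{1+O(1/C)}D.$$
The derivatives of the MSE in slope and intercept vanish at the fitted line. Writing $r_x$ for the rank of $x$, we obtain
$$\Psi'(x)=\frac{2w_x}N\big(\ell_x(x)-r_x\big)=-\frac{2\mu}{ND}\big(4-6\tau(x)+O(1/C)\big).$$
The average of $4-6\tau$ over $[b+1,x]$ is $4-3\tau(b+1)-3\tau(x)\ge1-3/R$. For large $C$, integration gives $\Psi(x)<\Psi(b+1)$ for all $x>b+1$. This proves the claim.

The greedy attack therefore ends at some $\mathcal X_b$ with $b\le2\lambda$. On this set, $\ell^0$ has zero error on the progression and error at most $b+1$ on each of the other $b+1$ points. Thus
$$E(\mathcal X_b)\le\frac{(b+1)^3}n\le\frac{27\lambda^3}n.$$
Finally, Theorem 2 and $v\ge1/15$ show that Algorithm 1 has expected loss at least $\lambda^2/16$ once $C$ is large enough. ∎
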